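\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{mainassumptions}{Assumptions}[section]
\numberwithin{equation}{section}

\title[Null controllability of a structured population model]{A Direct Proof of Null
Controllability for a Degenerate Structured Population Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a linear population model structured by age, size and one space variable, with
unit growth rate and newborns of the same size as their parents. The diffusion may degenerate
at the endpoints, with order less than two, and the drift divided by the diffusion coefficient
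is integrable. The control is localized in space, age and size, and its age range begins before
the age of fertility. Simpor\'e, El gantouh and Biccari obtained null controllability in every
time above an explicit threshold, through an observability inequality. We give a short proof of
their theorem, with the same threshold and fewer hypotheses, by writing down the control. The
model splits into independent age-structured problems, and each of them is solved one cohort at
a time. No adjoint system or Carleman estimate is used.
\end{abstract}

\maketitle

\section{Well-posedness and main results}

Individuals of the same age may differ in size and in location, and many population models keep
track of all three variables (see \cite{Webb}). This article concerns the following model, whose
controllability was studied by Simpor\'e, El gantouh and Biccari \cite{SEB}:
\begin{equation}\label{model}
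\left\{\begin{array}{ll}
\partial_t y+\partial_a y+\partial_s y-k(x)\partial_x^2y-b(x)\partial_xy+\mu(a,s)y=mu
   &\text{in }Q,\\[2pt]
y(0,a,s,t)=y(1,a,s,t)=0,\\[2pt]
y(x,0,s,t)=\int_0^A\beta(a)y(x,a,s,t)\,da,\\[2pt]
y(x,a,0,t)=0,\\[2pt]
y(x,a,s,0)=y_0(x,a,s).
\end{array}\right.
\end{equation}
Here $Q=(0,1)\times(0,A)\times(0,S)\times(0,T)$, and $y$ is the density of individuals with
position $x$, age $a$ and size $s$ at time $t$. The fertility is $\beta$ and the mortality is
$\mu(a,s)=\mu_1(a)+\mu_2(s)$. The control $u$ is multiplied by the indicator function $m$ of
\[
Q_1=\omega\times(a_1,a_2)\times(s_1,s_2),
\]
where $\omega=(l_1,l_2)\subset(0,1)$ is nonempty, $0\le a_1<a_2\le A$ and $0\le s_1\le s_2\le S$.

The demographic hypotheses are the following.
\begin{itemize}
\item[\bf(H1)] $\mu_1\ge0$, and $\mu_1\in L^1(0,a^*)$ for every $a^*<A$.
\item[\bf(H2)] $\mu_2\ge0$, and $\mu_2\in L^1(0,s^*)$ for every $s^*<S$.
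\item[\bf(H3)] $\beta\in C([0,A])$.
\item[\bf(H4)] $\beta=0$ on $(0,\hat a)$ for some $\hat a\in(0,A)$, the minimal age of fertility.
\end{itemize}
In \cite{SEB} it is also required that $\beta\geq0$ and $\int_0^A\mu_1=\int_0^S\mu_2=+\infty$.
These conditions are allowed here but will not be used. For the diffusion we need only the
following.

\begin{mainassumptions}\label{ass}
The functions $k$ and $b$ belong to $C([0,1])$, $b/k\in L^1(0,1)$, and there are $c>0$ and
$\nu\in(0,1]$ such that $k(x)\ge c\,(x(1-x))^{2-\nu}$ on $[0,1]$.
\end{mainassumptions}

These follow from \cite[Assumptions 1.1]{SEB}. Indeed, at a degenerate endpoint that paper
assumes $xk'\le M_1k$, respectively $(x-1)k'\le M_2k$, with $M_1,M_2<2$. Then $k/x^{M_1}$ is
nonincreasing, respectively $k/(1-x)^{M_2}$ is nondecreasing, so we may take
$\nu=2-\max\{1,M_1,M_2\}$.

Put
\[
\gamma(x)=\exp\Big(\int_{3/4}^x\frac bk\Big),\qquad \sigma=\frac k\gamma,\qquad
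L\varphi=k\varphi''+b\varphi'=\sigma(\gamma\varphi')'.
\]
The function $\gamma$ lies between two positive constants. In particular, replacing $\gamma$ by
$1/\gamma$, which is the convention of \cite{SEB}, only changes the norms below into equivalent
ones. Let
\[
H=L^2_{1/\sigma}(0,1),\qquad \|\varphi\|^2=\int_0^1\frac{\varphi^2}{\sigma}\,dx,\qquad
K=L^2\big((0,A)\times(0,S);H\big).
\]
From now on we regard $y$ and $u$ as $H$-valued functions of $(a,s,t)$. We have
\begin{equation}\label{point}
\varphi(x)^2\le x(1-x)\int_0^1(\varphi')^2\quad\text{for }\varphi\in H^1_0(0,1),
\qquad\text{and}\qquad \int_0^1\frac{x(1-x)}{\sigma}\,dx<\infty .
\end{equation}
By dominated convergence, $H_0^1(0,1)$ is therefore compactly embedded in $H$. With the domain
$D(L)=\{\varphi\in H^1_0(0,1):L\varphi\in H\}$, the operator $-L$ is the positive self-adjoint
operator associated with the form $\int_0^1\gamma\varphi'\psi'$. It has compact resolvent, and
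$e^{tL}$ is a contraction semigroup on $H$.

\begin{definition}\label{def}
A \emph{cohort} is a maximal segment parallel to $(1,1,1)$ in $(0,A)\times(0,S)\times(0,T)$. A
function $y\in L^2(0,T;K)$ is a \emph{solution} of \eqref{model} if, along almost every cohort,
it solves $w'=(L-\mu)w+mu$ in the sense of Duhamel's formula, starting from the value that
\eqref{model} prescribes on $t=0$, $a=0$ or $s=0$.
\end{definition}

Continuity along cohorts defines $y(\cdot,\cdot,t)$ for every $t\in[0,T]$. Well-posedness is
classical, and we recall its proof in Section \ref{sec2}.

\begin{theorem}\label{wp}
Suppose that {\bf(H1)}--{\bf(H3)} and Assumptions \ref{ass} hold. For all $y_0\in K$ and
$u\in L^2(0,T;K)$, system \eqref{model} has exactly one solution.
\end{theorem}

The semigroup solution used in \cite{SEB} satisfies Definition \ref{def}: integrate along
cohorts for regular data and pass to the limit. So the two notions agree. The main result is the
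following.

\begin{theorem}\label{main}
Suppose that {\bf(H1)}--{\bf(H4)} and Assumptions \ref{ass} hold, that $a_1<\hat a$, and that
\[
T>A-a_2+a_1+S-s_2+s_1 .
\]
Then for every $y_0\in K$ there is a control $u\in L^2(0,T;K)$, vanishing outside $Q_1$, for
which the solution of \eqref{model} satisfies
\[
y(x,a,s,T)=0\quad\text{for a.e. }(x,a,s)\in(0,1)\times(0,A)\times(0,S).
\]
The control depends linearly and boundedly on $y_0$.
\end{theorem}

This contains \cite[Theorem 1.2]{SEB}, which assumes in addition that
\begin{equation}\label{T0}
T_0:=\max\{s_1,S-s_2\}<\min\{a_2-a_1,\hat a-a_1\},
\end{equation}
and that the coefficients satisfy further conditions involving up to three derivatives of $k$
\cite[Assumptions 1.2]{SEB}.

Let us place the argument among earlier works. Controllability of age-structured models with
diffusion goes back to Ainseba and Ani\c{t}a \cite{AA}. Maity, Tucsnak and Zuazua \cite{MTZ1}
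treated controls localized in both age and space, in any time larger than $A-a_2+a_1$, by
following the characteristics of the adjoint system. They gave an abstract version in
\cite{MTZ2}, which contains the statement of Theorem \ref{age} below once the parabolic equation
is known to be null controllable. Applied to \eqref{model} with size as part of the state,
\cite{MTZ2} requires \eqref{T0} and gives the threshold $A-a_2+a_1+2T_0$. Fragnelli and Yamamoto
\cite{FY} studied a degenerate model with age and size by Carleman estimates. The threshold in
Theorem \ref{main} comes from \cite{SEB} and was taken up again by Simpor\'e \cite{Sim}, in both
cases through observability. In \cite{Sim} the gain in time is attributed to the inheritance of
size, and control times are explained heuristically by following individuals and their
offspring. The closest precedent for our construction is the direct method of Hegoburu, Magal
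and Tucsnak \cite{HMT} for the model without diffusion or size. See also \cite{BS} for an
explicit formula in a diffusive model controlled at ages near zero.

As in \cite{SEB}, the one ingredient concerning the space variable is the null controllability
of $w'=Lw$. Under stronger hypotheses it is due to Cannarsa, Fragnelli and Rocchetti \cite{CFR},
and \cite{SEB} quotes it without proof. We prove it by the flatness method of Martin, Rosier and
Rouchon \cite{MRR}. Their theorem would need $1/k\in L^1(0,1)$ here, but their method adapts with
little change. Flatness was applied to strongly degenerate equations in divergence form in
\cite{Moy,BLR}.

The simplification rests on two observations.
\begin{itemize}
\item The quantity $s-t$ is preserved by growth and by birth. Hence \eqref{model} is a family of
independent age-structured problems. All those that contribute to the final state have their
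size in $(s_1,s_2)$ during one common time interval, of length greater than $A-a_2+a_1$.
\item In each of these problems, every newborn cohort can be brought to zero before it becomes
fertile. The birth rate is then an explicit function of the initial datum, and the nonlocal term
no longer has to be estimated through an observation.
\end{itemize}

The rest of the article is organized as follows. Section \ref{sec2} opens with the splitting of
the model. Section \ref{sec21} deduces Theorem \ref{main} from the parabolic result, and replaces
the whole observability analysis of \cite{SEB}. Section \ref{sec22} proves the parabolic result,
and replaces the Carleman estimate of \cite{CFR}.

\section{An explicit null control}\label{sec2}

Throughout, $C$ denotes positive constants independent of the initial data and of the controls.
For $\xi\in(-T,S)$, we call the set $\{(a,s,t):s-t=\xi\}$ the \emph{slice} $\xi$. Each cohort
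lies in one slice, and so does each segment over which the renewal integral is taken. Different
slices therefore do not interact.

\begin{proof}[Proof of Theorem \ref{wp}]
The slice $\xi$ starts at time $t_\xi=\max\{0,-\xi\}$ with the datum $y_0(\cdot,\xi)$, understood
to be $0$ if $\xi<0$. Duhamel's formula expresses $y$ on the slice in terms of this datum, the
control, and the birth rate $B(t)=y(0,\xi+t,t)$. The renewal condition then becomes
\[
B(t)=F(t)+\int_{t_\xi}^tP(t,r)B(r)\,dr .
\]
Since $\mu\ge0$ and $e^{tL}$ is a contraction, we have $\|P(t,r)\|\le\|\beta\|_\infty$ and
$\|F(t)\|\le CD_\xi$, where $D_\xi$ is the sum of the $L^2$ norms of the datum and of the control
on the slice. Successive approximation gives a unique solution of this Volterra equation, and
\begin{equation}\label{slice}
\|y(\cdot,\xi+t,t)\|_{L^2(0,A;H)}\le CD_\xi
\end{equation}
uniformly in $\xi$ and $t$. Squaring and integrating in $\xi$ shows that $y\in L^2(0,T;K)$.
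\end{proof}

The same argument applies from any starting time. In particular, a slice that vanishes at some
time remains zero as long as no control acts on it.

\subsection{Proof of the main result}\label{sec21}

Up to a scalar factor, a slice obeys the age-structured system
\begin{equation}\label{agesys}
\partial_tz+\partial_az-Lz+\mu_1(a)z=v,\qquad z(0,t)=\int_0^A\beta(a)z(a,t)\,da,\qquad
z(\cdot,0)=z_0,
\end{equation}
whose solutions are again understood along cohorts. We first control this system.

\begin{theorem}\label{age}
Suppose that {\bf(H1)}, {\bf(H3)}, {\bf(H4)} and Assumptions \ref{ass} hold, that $a_1<\hat a$,
and that $\tau>A-a_2+a_1$. There is a bounded linear map $z_0\mapsto v$ from $L^2(0,A;H)$ to
$L^2((0,A)\times(0,\tau);H)$ such that $v$ vanishes outside $\omega\times(a_1,a_2)$ and the
solution of \eqref{agesys} satisfies $z(\cdot,\tau)=0$.
\end{theorem}

We use the following proposition, proved in Section \ref{sec22}, for a single value of
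$\varepsilon$. No estimate of the control cost is needed.

\begin{proposition}\label{par}
Suppose that Assumptions \ref{ass} hold, and let $\varepsilon>0$. There is a bounded linear map
$N:H\to L^2(0,\varepsilon;H)$ such that, for every $h\in H$, the function $Nh$ vanishes outside
$\omega$ and the solution of $w'=Lw+Nh$, $w(0)=h$, satisfies $w(\varepsilon)=0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{age}]
Choose $\varepsilon>0$ so small that, with $\theta=A-a_2+\varepsilon$,
\[
a_1+\varepsilon<\min\{a_2,\hat a\},\qquad \theta+a_1+\varepsilon<\tau .
\]
Let $N$ be given by Proposition \ref{par}, and put $\pi(a)=\exp(-\int_0^a\mu_1)$.

\smallskip\noindent
\textbf{Step 1: One cohort.} Consider a cohort that starts at age $\alpha\in[0,A)$ with the
profile $h\in H$. If $\alpha\ge a_2-\varepsilon$, we leave it alone and set $V_\alpha h=0$.
Otherwise we wait until it has age $\bar\alpha=\max\{\alpha,a_1\}$ and then bring it to zero,
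with the control
\[
(V_\alpha h)(a)=\frac{\pi(a)}{\pi(\alpha)}\big(Ne^{(\bar\alpha-\alpha)L}h\big)(a-\bar\alpha)
\quad\text{for }\bar\alpha<a<\bar\alpha+\varepsilon,
\]
extended by zero to other ages. This control vanishes outside $\omega\times(a_1,a_2)$. Let
$Z_\alpha h$ be the solution on $[\alpha,A)$ of
\[
Z'=(L-\mu_1(a))Z+V_\alpha h,\qquad Z(\alpha)=h .
\]
Since $\pi(a)/\pi(\alpha)\le1$, we have, uniformly in $\alpha$,
\begin{equation}\label{cohort}
\|V_\alpha h\|_{L^2(\alpha,A;H)}+\sup_a\|(Z_\alpha h)(a)\|\le C\|h\|.
\end{equation}
Division by $\pi(a)/\pi(\alpha)$ removes the mortality from the equation. So by Proposition
\ref{par}, a controlled cohort vanishes from age $\bar\alpha+\varepsilon$ on. This gives two
facts.
\begin{itemize}
\item[(i)] If $\alpha\le a_1$, then $(Z_\alpha h)(a)=0$ for $a\ge a_1+\varepsilon$. By
{\bf(H4)}, it follows that $\beta Z_\alpha h\equiv0$.
\item[(ii)] If $\alpha>a_1$, then $(Z_\alpha h)(a)=0$ for $\alpha+\theta\le a<A$. Indeed, for
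$\alpha<a_2-\varepsilon$ this holds because $\theta\ge\varepsilon$, and for
$\alpha\ge a_2-\varepsilon$ there is no such $a$.
\end{itemize}

\smallskip\noindent
\textbf{Step 2: All cohorts.} We define, in this order,
\begin{align*}
z(a,t)&=\big(Z_{a-t}\,z_0(a-t)\big)(a),& v(a,t)&=\big(V_{a-t}\,z_0(a-t)\big)(a)
   &&\text{for }a>t,\\
B(t)&=\int_{\min\{t,A\}}^A\beta(a)z(a,t)\,da,\\
z(a,t)&=\big(Z_0B(t-a)\big)(a),& v(a,t)&=\big(V_0B(t-a)\big)(a)&&\text{for }a<t .
\end{align*}
These functions are measurable, since $e^{tL}$ is strongly continuous and the changes of
variables are piecewise affine and invertible. By \eqref{cohort},
$\|B(t)\|\le C\|z_0\|_{L^2(0,A;H)}$. Integrating cohort by cohort, we see that $z$ and $v$ are
bounded in $L^2$ by $C\|z_0\|_{L^2(0,A;H)}$. They are linear in $z_0$.

The differential equation and the initial condition in \eqref{agesys} hold by construction. By
(i), $\beta(a)z(a,t)=0$ for $a<t$, so
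\[
\int_0^A\beta(a)z(a,t)\,da=B(t)=z(0,t).
\]
Thus $z$ is the solution of \eqref{agesys} with the control $v$.

\smallskip\noindent
\textbf{Step 3: Extinction.} By (i) and (ii), $B(t)=0$ for $t\ge\theta$. Recall that
$\tau>\theta+a_1+\varepsilon$. If $a>\tau$, then $z(a,\tau)=0$ by (i) or (ii). If
$a_1+\varepsilon\le a<\tau$, then $z(a,\tau)=0$ by (i). If $a<a_1+\varepsilon$, then
$\tau-a>\theta$, so $B(\tau-a)=0$ and again $z(a,\tau)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\tau=T-s_1-(S-s_2)$, so that $\tau>A-a_2+a_1$ and $s_1+\tau\le T$. At time $T$, the size
$s\in(0,S)$ belongs to the slice $\xi=s-T<S-T$. The slices $\xi<0$ have zero datum, and remain
zero if we do not act on them. So only the slices $0<\xi<S-T$ matter; if $T\ge S$ there are none,
and $u=0$ will do. On these slices,
\begin{equation}\label{window}
s_1<\xi+s_1+t<S-T+s_1+\tau=s_2\qquad\text{for }0<t<\tau .
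\end{equation}

Let the system evolve freely until time $s_1$. For $0<\xi<S-T$, let $v_\xi$ and $z_\xi$ be the
control and the solution that Theorem \ref{age} assigns to the datum $y(\cdot,\xi+s_1,s_1)$. Set
\[
u(a,\xi+s_1+t,s_1+t)=p_\xi(t)v_\xi(a,t)\quad\text{for }0<t<\tau,\qquad
p_\xi(t)=\exp\Big(-\int_0^t\mu_2(\xi+s_1+r)\,dr\Big),
\]
and $u=0$ everywhere else. By \eqref{window}, $mu=u$. The same bounded linear map is applied for
every $\xi$, and $0<p_\xi\le1$. Hence $u$ is measurable and linear in $y_0$, and \eqref{slice}
gives $\|u\|_{L^2(0,T;K)}\le C\|y_0\|_K$.

The factor $p_\xi$ accounts for the mortality $\mu_2$. It does not depend on $a$, so it preserves
the renewal condition. By uniqueness,
\[
y(a,\xi+s_1+t,s_1+t)=p_\xi(t)z_\xi(a,t)\qquad\text{for }0\le t\le\tau .
\]
The slice therefore vanishes at time $s_1+\tau$, and it remains zero until time $T$.
\end{proof}

\begin{remark}
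Under the hypotheses of Theorem \ref{main} on the coefficients and on $a_1$, suppose also that
$s_2-s_1>A-a_2+a_1$. Then $T>A-a_2+a_1+T_0$ is enough, with $T_0=\max\{s_1,S-s_2\}$. To see this,
take $\tau=\min\{s_2-s_1,T-T_0\}$ and start controlling the slice $\xi\in(0,S-T)$ at time
$\max\{s_1-\xi,0\}$. During the next $\tau$ units of time its size stays in $(s_1,s_2)$, and the
control ends by time $T$. The rest of the proof is unchanged.
\end{remark}

\subsection{The degenerate parabolic equation}\label{sec22}

Following \cite{MRR}, we express the free solution, starting from each endpoint, through one
scalar function of time. We then cut off these two functions and glue the resulting solutions
inside $\omega$.

\begin{proof}[Proof of Proposition \ref{par}]
After shrinking $\omega$, we may assume that $0<l_1<l_2<1$.

\smallskip\noindent
\textbf{Step 1: Eigenfunctions.} Let $(\phi_j)$ be an orthonormal basis of $H$ with
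$L\phi_j=-\lambda_j\phi_j$ and $0<\lambda_1\le\lambda_2\le\cdots$. The functions
$\phi_j/\sqrt{\lambda_j}$ are orthonormal in $H^1_0(0,1)$ for the product
$\int_0^1\gamma\varphi'\psi'$. Bessel's inequality for the evaluation at $x$, together with
\eqref{point}, gives $\sum_j\phi_j(x)^2/\lambda_j\le Cx(1-x)$. Keeping one term, or integrating
against $1/\sigma$, we obtain
\begin{equation}\label{eig}
\|\phi_j\|_\infty\le C\lambda_j^{1/2},\qquad \sum_j\lambda_j^{-1}<\infty .
\end{equation}

\smallskip\noindent
\textbf{Step 2: Expansion from the left endpoint.} On $(0,l_2]$ we have
$1/\sigma\le Cx^{\nu-2}$. Define $g_n\in C^1([0,l_2])$ by
\[
g_n(0)=0,\qquad \gamma g_0'=1,\qquad (\gamma g_{n+1}')(x)=\int_0^x\frac{g_n}{\sigma},
\]
so that $Lg_0=0$ and $Lg_{n+1}=g_n$. If $0\le g_n'\le c_nx^{n\nu}$, then
\[
0\le g_{n+1}'\le\frac{Cc_n\,x^{(n+1)\nu}}{(1+n\nu)(n+1)\nu}
\le\frac{Cc_n\,x^{(n+1)\nu}}{\nu^2(n+1)^2}.
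\]
By induction there is $R>0$ such that, for all $n$,
\begin{equation}\label{gn}
0\le g_n'(x)\le\frac{R^{n+1}x^{n\nu}}{(n!)^2},\qquad
0\le g_n(x)\le\frac{R^{n+1}x^{1+n\nu}}{(n!)^2}.
\end{equation}
By \eqref{gn} and the integral recursion, $L$ may be applied term by term to the series in $g_n$
that appear below.

The function $G_j=\sum_n(-\lambda_j)^ng_n$ lies in $C^1([0,l_2])$ and satisfies
$LG_j=-\lambda_jG_j$, $G_j(0)=0$ and $G_j'(0)\ne0$. The Wronskian
$\gamma(\phi_jG_j'-\phi_j'G_j)$ is constant. If it were not zero, then $\phi_j(0)=0$ and
$G_j=O(x)$ would force $|\phi_j'|$ to exceed a positive multiple of $1/x$ near $0$. This is
impossible since $\phi_j'\in L^2(0,1)$. Hence $\phi_j=\kappa_jG_j$ on $[0,l_2]$ for some number
$\kappa_j$.

Take $x_j=\delta\lambda_j^{-1/\nu}$, with $\delta>0$ small and independent of $j$. Then
$x_j\le l_2$, and by \eqref{gn}
\[
G_j(x_j)\ge\frac{x_j}{\max\gamma}-Rx_j\sum_{n\ge1}(R\delta^\nu)^n\ge\frac{x_j}{2\max\gamma}.
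\]
With \eqref{eig}, this gives
\begin{equation}\label{kappa}
|\kappa_j|\le C\lambda_j^{1/2+1/\nu}.
\end{equation}

\smallskip\noindent
\textbf{Step 3: Cutting off in time.} Let $h=\sum_jh_j\phi_j$ and
$f(t)=\sum_j\kappa_jh_je^{-\lambda_jt}$. For $t\ge\varepsilon/4$ and $\lambda>0$ we have
$\lambda^ne^{-\lambda t}\le n!\,(8/\varepsilon)^ne^{-\lambda\varepsilon/8}$. So \eqref{eig} and
\eqref{kappa} yield
\[
|f^{(n)}(t)|\le\sum_j|\kappa_jh_j|\lambda_j^ne^{-\lambda_jt}\le C^{n+1}n!\,\|h\|
\qquad(t\ge\varepsilon/4).
\]
In view of \eqref{gn}, the following double series converges absolutely:
\[
e^{tL}h=\sum_j\sum_n\kappa_jh_je^{-\lambda_jt}(-\lambda_j)^ng_n=\sum_nf^{(n)}(t)g_n
\qquad\text{on }[0,l_2],\ t\ge\varepsilon/4 .
\]

Fix a Gevrey cutoff $\chi\in C^\infty(\mathbb R)$ with $\chi=1$ for $t\le\varepsilon/2$, $\chi=0$
for $t\ge\varepsilon$, and $|\chi^{(n)}|\le C^{n+1}(n!)^{3/2}$. For instance, let $\chi'$ be a
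suitable multiple of $\exp(-(t-\varepsilon/2)^{-2}-(\varepsilon-t)^{-2})$ on
$(\varepsilon/2,\varepsilon)$. By Leibniz's rule,
$|(\chi f)^{(n)}(t)|\le C^{n+1}(n!)^{3/2}\|h\|$ for $t\ge\varepsilon/4$. Since $3/2<2$, the series
\[
w_-(t)=\sum_n(\chi f)^{(n)}(t)\,g_n
\]
and its time derivative converge in $C^1([0,l_2])$, uniformly for $t\ge\varepsilon/4$, and are
bounded there by $C\|h\|$. The function $w_-$ solves $\partial_tw_-=Lw_-$ and vanishes at $x=0$.
It equals $e^{tL}h$ for $\varepsilon/4\le t\le\varepsilon/2$, and it is zero for
$t\ge\varepsilon$.

Assumptions \ref{ass} are invariant under $x\mapsto1-x$. So the same construction gives a
function $w_+$ on $[l_1,1]$ that vanishes at $x=1$ and has the other properties just listed.

\smallskip\noindent
\textbf{Step 4: Gluing.} Let $\zeta\in C^\infty([0,1])$ equal $1$ near $[0,l_1]$ and $0$ near
$[l_2,1]$. Set
\[
w=e^{tL}h\quad\text{for }t\le\varepsilon/2,\qquad
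w=\zeta w_-+(1-\zeta)w_+\quad\text{for }t\ge\varepsilon/4 .
\]
The two formulas agree where both apply, and $w(0)=h$, $w(\varepsilon)=0$. Define
$Nh=\partial_tw-Lw$. This vanishes for $t\le\varepsilon/2$, and afterwards
\[
Nh=-2k\zeta'\,\partial_x(w_--w_+)-(k\zeta''+b\zeta')(w_--w_+).
\]
Thus $Nh$ is linear in $h$, is supported in a fixed compact subset of $\omega$, and is bounded by
$C\|h\|$. Finally, for $t\ge\varepsilon/4$ the function $w$ is $C^1$ in time with values in
$H^1_0(0,1)$, and $Lw=\partial_tw-Nh\in H$. Hence $w(t)\in D(L)$ for $t>0$, and $w$ is the
solution of $w'=Lw+Nh$, $w(0)=h$.
\end{proof}

\end{document}
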